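# On the Confidence Attainable by Mistake-Driven Learning Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cesa-Bianchi, Conconi, and Gentile obtained exponential risk tails for on-line learners by testing their hypotheses on the sample and selecting one. We ask whether selection can be dropped if the learner is to remain mistake-driven, as their kernel Perceptrons are. Such a learner starts from a fixed hypothesis, and its later hypotheses depend only on the misclassified examples and a random seed. For noise-free binary classification on a countable domain and a fixed small $\varepsilon$, we study the least worst-case probability that the hypothesis held after $n$ independent examples has risk above $\varepsilon$. This probability is exponentially small for classes of finite minimum star number. It has exact order $1/(n\ln n)$ for every other class of finite VC dimension, and it does not vanish for the remaining classes.**

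**The rate $1/(n\ln n)$ also holds for linear classification with a fixed margin $\gamma\le1/5$ on the rational vectors of the unit ball of $\ell_2$. In that setting, the logarithmic dependence on the confidence obtained by selection is out of reach of every mistake-driven learner, whatever its hypotheses, memory, and running time.**

***Index Terms*—Lower bounds, mistake-driven algorithms, on-line learning, Perceptron algorithm, star number, tail bounds.**

## I. Introduction

We study binary classification from examples. An *example* is a pair $(x,y)\in\mathcal X\times\{-1,1\}$, and a *hypothesis* is a function $h:\mathcal X\to\{-1,1\}$. Examples are drawn independently from an unknown distribution, and $\mathtt{risk}(h)=\mathbb P(h(X)\ne Y)$. An on-line learner starts from a fixed *default hypothesis* $H_0=h_0$ and holds a hypothesis $H_t$ after $t$ examples. Let $M_n$ be the fraction of steps $t\le n$ with $H_{t-1}(X_t)\neq Y_t$.

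Cesa-Bianchi, Conconi, and Gentile [1, Theorem 4] test each $H_t$ on the examples that follow it, and select a hypothesis $\widehat H$ satisfying

$$\mathbb P\left(\mathtt{risk}(\widehat H)\ge M_n+6\sqrt{\frac1n\ln\frac{2(n+1)}{\delta}}\right)\le\delta. \tag{1}$$

On data in the unit ball that are separable with margin $\gamma$, the Perceptron has $M_n\le1/(\gamma^2n)$ [2]. For fixed $\varepsilon$, the probability of a risk above $\varepsilon$ can therefore be made exponentially small in $n$.

The two algorithms analyzed in [1] use only their *support sequence* $\Sigma_t$. This is the list of examples misclassified in the first $t$ steps, in order of arrival but without time indices. We call a learner *mistake-driven* (or conservative, after [3]) if

$$H_t=F(\Sigma_t,\omega),\qquad F(\emptyset,\omega)=h_0, \tag{2}$$

where $\omega$ is a random seed independent of the data. The map $F$ is arbitrary and may depend on $n$, on $\varepsilon$, and on the class being learned. Between two mistakes the learner holds one deterministic hypothesis, so predictions that are randomized afresh at each step are not covered.

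Property (2) is the source of the sparse Gram matrices in [1]. The selection step does not share it, because it examines correctly classified examples. The same is true of the other conversions with exponential tails known to us, which use a validation set [4], survival times [5], a refined penalty [6], or repeated passes [7]. Stopping at a random time [8] controls only the expected risk. Could a better mistake-driven learner satisfy a bound like (1) with no selection at all?

Poor tails have been established for particular procedures, such as the progressive mixture rule [9] and certain one-inclusion graph predictors [10]. Learning from random counterexamples [11], [12] gives the learner the same kind of information as (2), but it counts queries and does not measure the risk at a deadline. We know of no earlier tail bound that separates all mistake-driven learners from (1).

In this paper, we answer the question for noise-free data on countable domains. Exponential tails are possible exactly when the minimum star number of Hanneke [13] is finite. For all other classes of finite VC dimension, the best worst-case tail at a fixed small accuracy has order $1/(n\ln n)$ (Section II). Confidence $1-\delta$ then costs order $1/(\delta\ln(1/\delta))$ examples instead of $\ln(1/\delta)$. In Section III we treat large-margin classification, where we also determine the dependence on $\varepsilon$ when $\varepsilon\ge\gamma^2$ and $n$ is large.

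The exponential case is known and uses the closure algorithm [13]–[15]. Our contributions are the lower bound and the learner that matches it. The lower bound borrows the device of an unseen heavy example from work on learning from positive examples [14], [16]. A mistake-driven learner corrects such an example almost at once, so the new task is to make the error occur exactly at time $n$.

## II. Risk Analysis for Mistake-Driven Algorithms

To cover margin conditions, we allow a *concept* to be a partial function $g:\mathcal X\to\{-1,1\}$, as in [17]. A sequence of examples is *realizable* by a class $\mathcal C$ if some $g\in\mathcal C$ is defined and correct on all of them. A distribution is realizable if this holds with probability one for a single $g$. For a mistake-driven learner $\mathtt A$, set

$$\Delta_n(\mathtt A)=\sup\mathbb P\big(\mathtt{risk}(H_n)>\varepsilon\big),\qquad \Delta_n^*=\inf_{\mathtt A}\Delta_n(\mathtt A),$$

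where the supremum is over realizable distributions. The worst distribution may depend on $n$. Throughout, $0<\varepsilon\le2^{-10}$, and $c,C$ denote positive universal constants.

A finite set $S\subseteq\mathcal X$ is a *$k$-star around* a hypothesis $h$ if, for every nonempty $A\subseteq S$ with $|A|\le k$, some concept agrees with $h$ on $A$ and with $-h$ on $S\setminus A$. A $1$-star around $h$ is a star set centered at $-h$ in the sense of [13] (see also [18]). The *minimum star number* $s(\mathcal C)$ is the minimum, over all hypotheses $h$, of the supremum of the sizes of $1$-stars around $h$.

We start from the known case, with a proof for completeness.

*Proposition 1:* If $s=s(\mathcal C)$ is finite and $n\ge s$, then $\Delta_n^*\le2(n+1)^se^{-\varepsilon(n-s)}$.

*Proof:* Let $h_0$ attain the minimum. For a finite set $E$, let $\mathrm{cl}(E)$ be the intersection of those sets $\{x:g(x)=-h_0(x)\}$, $g\in\mathcal C$, that contain $E$. After its first mistake, the learner predicts $-h_0$ on the closure of the support instances and $h_0$ elsewhere. This closure grows and stays inside the set where the target equals $-h_0$. Hence $H_n$ is correct on the whole sample.

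Let $E$ be a minimal set of support instances with the same closure. Each $x\in E$ lies outside $\mathrm{cl}(E\setminus\{x\})$, so $E$ is a $1$-star and $|E|\le s$. Thus $H_n$ is either $h_0$ or is determined by at most $s$ sample points. As in [19], each of these at most $2(n+1)^s$ candidates has probability at most $(1-\varepsilon)^{n-s}$ of fitting the other points while having risk above $\varepsilon$. □

Our main result shows that no other class admits exponential tails.

*Theorem 2:* Let $\mathcal C$ be a class of total concepts on a countable set, and fix $0<\varepsilon\le2^{-10}$. Exactly one of the following holds as $n\to\infty$.

1. $s(\mathcal C)$ is finite, and $\Delta_n^*\le e^{-\varepsilon n+O(\ln n)}$.
2. $s(\mathcal C)$ is infinite, the VC dimension is finite, and $\Delta_n^*=\Theta\big(1/(n\ln n)\big)$.
3. The VC dimension is infinite, and $\Delta_n^*\ge1/3$.

*Proof:* A shattered set is a star around every hypothesis, so the cases are exclusive. Case 1 is Proposition 1. Case 2 follows from Theorem 3 below with $k=1$, together with Theorem 5. In Case 3, take the uniform distribution on a large shattered set with random labels. The expected risk is then at least $0.4$, and so $\mathbb P(\mathtt{risk}(H_n)>\varepsilon)\ge0.4-\varepsilon$ for some labeling. □

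### A. A Lower Bound for All Learners

The next theorem does not require $\mathcal X$ to be countable.

*Theorem 3:* Let $n\ge\varepsilon^{-2}$, let $1\le k\le1/(5\varepsilon)$ be an integer, and set

$$b=1+\left\lfloor\frac{\ln k}{1024\,\varepsilon}\right\rfloor .$$

Suppose that $\mathcal C$ has arbitrarily large $k$-stars around the default hypothesis of a mistake-driven learner $\mathtt A$. Then

$$\Delta_n(\mathtt A)\ge\frac{b}{8n\,(\ln(2n)+k)}. \tag{3}$$

If, moreover, $\mathtt A$ makes at most $m\ge1$ mistakes on every realizable sequence and $n\ge m\varepsilon^{-2}$, then

$$\Delta_n(\mathtt A)\ge\frac{b}{8n\,(\ln m+10)}. \tag{4}$$

The idea is that a learner must eventually change its predictions on unseen points of the star, and one of those points may be heavy. By adjusting the frequency of the informative examples, we move this change to time $n$.

We first describe the distributions. Fix a $k$-star $S$ of size $N$, and draw $\xi_1,\dots,\xi_k$ independently and uniformly from $S$. All probabilities below include this draw.

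- The *heavy* distribution $Q$ picks an index $i$ and returns $(\xi_i,h_0(\xi_i))$. Each $i\ge2$ has probability $5\varepsilon$, and $i=1$ has the remaining probability, which is at least $5\varepsilon$.
- The *diffuse* distribution $U$ returns $(x,-h_0(x))$ with $x$ uniform on $S$.

For $0<\alpha\le1/2$, let $P_\alpha=(1-\alpha)Q+\alpha U$. Call a hypothesis *bad* if its risk under $P_\alpha$ exceeds $2\varepsilon$. Conditioning $U$ to avoid the points $\xi_i$ makes $P_\alpha$ realizable and changes it by at most $k/N$ in total variation. Therefore, for $N>k/\varepsilon$,

$$\mathbb P_\alpha(H_n\text{ is bad})\le\delta:=\Delta_n(\mathtt A)+nk/N. \tag{5}$$

Call a hypothesis *hot* if it errs on one of the $k$ heavy examples, and *cold* otherwise. Every hot hypothesis is bad, and $h_0$ is cold.

Next we define an *idealized run* $G_0=h_0,G_1,\dots$ of the learner. It uses a stream of examples from $Q$, a stream of examples from $U$, and coins that show heads with probability $\alpha$. Given the points $\xi_i$, all of these are independent.

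- If $G_t$ is hot, the learner receives the next heavy example.
- If $G_t$ is cold, the next coin is tossed. On heads the learner receives the next diffuse example, and on tails $G_{t+1}=G_t$.

Let $\sigma_i$ be the $i$th time $t$ at which $G_t$ is hot, and let $\tau_i$ be the number of diffuse examples received by then. Both are infinite if there is no such time. By (2), the variables $1\le\tau_1\le\tau_2\le\cdots$ depend neither on the coins nor on $\alpha$. A cold hypothesis changes only on heads. Hence, if the $j$th head occurs at toss $\nu_j$,

$$\sigma_i=\nu_{\tau_i}+i-1. \tag{6}$$

A true run under $P_\alpha$ results from two changes to these rules. On tails, the learner receives an extra example from $Q$, which its cold hypothesis classifies correctly. At a hot step, a separate coin replaces the heavy example, with probability $\alpha$, by an extra example from $U$.

With probability $(1-\alpha)^{b-1}\ge e^{-2\alpha(b-1)}$, independently of the idealized run, the first $b-1$ of these separate coins cause no replacement. The two runs then agree up to time $\sigma_b$. So (5) gives

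$$\mathbb P_\alpha(n\le\sigma_b,\ G_n\text{ is bad})\le\delta\,e^{2\alpha(b-1)}. \tag{7}$$

The following lemma says that the diffuse examples are unlikely to be learned before time $\sigma_b$. Its proof is in the Appendix.

*Lemma 4:* Let $t$ be either $n$ or, for a fixed $j\geq0$, the time just before the $(j+1)$th diffuse example is received. Then

$$\mathbb P_\alpha\big(t<\sigma_b,\ G_t\text{ is cold and has risk at most }1/8\text{ under }U\big)\le1/4 .$$

*Proof of Theorem 3:* Fix $1\le J\le n/8$ and put $\beta=4J/n$. We first show that

$$\delta\left(\ln(16J)+e^{2\beta(b-1)}\right)\ge\frac{b}{4n}\,\mathbb P(\tau_b\le J). \tag{8}$$

For integers $1\le j\le J$ and $n/2\le t\le n$, consider

$$\frac t\alpha\,\mathbb P_\alpha(\nu_j=t)=t\binom{t-1}{j-1}\alpha^{j-1}(1-\alpha)^{t-j}.$$

As a function of $\alpha$, this is the density of the $j$th smallest of $t$ independent uniform variables on $[0,1]$. That variable is below $1/(4n)$ with probability at most $1/4$. Its mean is $j/(t+1)\le\beta/2$, so it exceeds $\beta$ with probability at most $1/2$. Consequently,

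$$\int_{1/(4n)}^{\beta}\mathbb P_\alpha(\nu_j=t)\,\frac{d\alpha}{\alpha}\ge\frac1{4n}. \tag{9}$$

The events $\{\sigma_i=n\}$, $i\le b$, are disjoint and contained in the event in (7). Also, $b\le1/(2\varepsilon^2)\le n/2$. We integrate (7) against $d\alpha/\alpha$, condition on $\tau_i\le\tau_b$, and use (6) and (9). This gives

$$\delta\int_{1/(4n)}^{\beta}e^{2\alpha(b-1)}\frac{d\alpha}{\alpha}\ \ge\ \sum_{i=1}^b\int_{1/(4n)}^{\beta}\mathbb P_\alpha(\nu_{\tau_i}=n-i+1)\frac{d\alpha}{\alpha}\ \ge\ \frac b{4n}\,\mathbb P(\tau_b\le J).$$

Since $(e^{2\alpha(b-1)}-1)/\alpha$ is nondecreasing in $\alpha$, the leftmost integral is at most $\ln(4n\beta)+e^{2\beta(b-1)}$. This proves (8).

To obtain (3), take $J=128\varepsilon n$. Then $\beta=512\varepsilon$, $16J\le2n$, and $e^{2\beta(b-1)}\le k$. If $\mathbb P(\tau_b\le J)\ge1/2$, then (8) shows that $\delta$ is at least the right-hand side of (3).

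Otherwise, take $\alpha=16\varepsilon$. By Markov's inequality, the first $n$ coins show more than $J$ heads with probability at most $1/8$. Hence $\mathbb P_\alpha(\sigma_b>n)\ge3/8$. If $G_n$ is not bad, then it is cold and its risk under $U$ is at most $2\varepsilon/\alpha=1/8$. Lemma 4 therefore gives

$$\mathbb P_\alpha(\sigma_b>n,\ G_n\text{ is bad})\ge1/8 .$$

By (7), $\delta\ge1/(8k)$, which again exceeds the right-hand side of (3). Letting $N\to\infty$ proves (3).

To obtain (4), we may assume that $m$ is an integer. Take $J=64m$. Let $p_j$ be the probability that $\tau_b>j$ and the $(j+1)$th diffuse example is misclassified. That example is independent of the event $\{\tau_b>j\}$ and of the cold hypothesis that receives it. So Lemma 4 yields

$$\mathbb P(\tau_b>j)\le1/4+8p_j .$$

The examples received up to the $J$th diffuse one form a realizable sequence, unless a diffuse example falls on some $\xi_i$. Hence $\sum_{j<J}p_j\le m+J^2k/N\le2m$ for large $N$. Averaging over $0\le j<J$ gives $\mathbb P(\tau_b>J)\le1/2$.

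Finally, $\beta\le256\varepsilon^2$, so that $e^{2\beta(b-1)}\le3$, while $\ln(16J)\le\ln m+7$. Substituting in (8) and letting $N\to\infty$ proves (4). □

### B. A Learner Attaining the Bound

Comparing (3) with (4) shows that a learner can gain the factor $\ln n$ only if it is prepared to make $n^{\Omega(1)}$ mistakes. We now construct such a learner.

We say that $\mathcal C$ has *complexity* $d\ge1$ if each concept $g$ extends to a hypothesis $\bar g$ with the following property. For every realizable distribution, sample size $s$, and $\delta\in(0,1)$, with probability at least $1-\delta$ all concepts that are correct on the sample satisfy

$$\mathtt{risk}(\bar g)\le C\sqrt{\frac{d+\ln(1/\delta)}{s}}. \tag{10}$$

A class of total concepts with VC dimension at most $d$ has complexity $d$ (see [1, eq. (1)]).

*Theorem 5:* Let $\mathcal X$ be countable and let $\mathcal C$ have complexity $d$. For all $n\ge(Cd/\varepsilon)^{52}$,

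$$\Delta_n^*\le\frac{C\ln(1/\varepsilon)}{\varepsilon\,n\ln n}.$$

We have not tried to optimize the threshold on $n$.

*Proof:* Let $r=\lfloor n^{1/13}\rfloor$, $q=r^{-2}$, and $\ell=\lceil(8/\varepsilon)\ln(4/\varepsilon)\rceil$. By assumption, $r$ exceeds a large multiple of $(d/\varepsilon)^4$. A *probe* is a hypothesis that is kept until its first mistake. The learner has default $h_0\equiv-1$ and works in four stages.

1. *Waiting.* Draw $T\in\{r^6,\dots,r^{12}\}$ with $\mathbb P(T=j)=1/(jL)$, where $L\ge6\ln r$ is the normalizing constant. Keep $h_0$ until $T$ mistakes have occurred. Let $\Pi$ be the set of instances of the first $r^6$ mistakes.
2. *Dense probes.* Use $\ell$ probes. For each one, mark the points of $\mathcal X$ afresh, independently with probability $1-q$. Predict $+1$ exactly on the marked points outside $\Pi$.
3. *Sparse probes.* Use $r^3$ probes, marking points afresh with probability $q$. Predict $+1$ exactly on the marked points that are neither in $\Pi$ nor instances of negative support examples.
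4. *Stopping.* Choose a concept $g$ that is correct on the support sequence, and keep $\bar g$ forever.

This learner satisfies (2). Fix a realizable distribution and let $\alpha=\mathbb P(Y=1)=\mathtt{risk}(h_0)$. We may assume $\alpha>0$. Every probe errs on $\Pi$, so every stage before the last ends almost surely. Let $W$ be the duration of the first stage and $D$ the total duration of the probes. Call an event *negligible* if its probability is $O(e^{-\sqrt r})$.

*The probes take less time than the wait.* Let $P_+$ be the distribution of positive instances. The probability that $\Pi$ misses some $x$ with $P_+(x)\ge r^{-3}$ is at most $r^3e^{-r^3}$. Suppose that it misses none. The $P_+$-mass misclassified by a probe is

$$P_+(\Pi)+\sum_{x\notin\Pi}P_+(x)\,\mathbf 1\{x\text{ is unmarked}\}.$$

Its mean is at least $q$, and its random terms are independent and at most $r^{-3}$. By the Chernoff bound, it is below $q/2$ with probability at most $e^{-r/8}$. There are at most $2r^3$ probes, so outside a negligible event all of them have risk at least $q\alpha/2$.

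Put $t^*=\lfloor r^6/(2\alpha)\rfloor$. The event $W\le t^*$ requires $r^6$ positive examples among $t^*$, and so it is negligible. A binomial variable with parameters $t^*$ and $q\alpha/2$ has mean at least $r^4/5$, and is below $2r^3$ with negligible probability. Hence $D>t^*$ is negligible too. Thus $D\le W$ outside a negligible event.

*The final hypothesis is accurate.* Consider the first example received by each sparse probe. For the analysis only, retain it if it is negative and marked. If it is positive and unmarked, retain it with probability $q/(1-q)$.

Each of these examples is retained with probability $q$, whatever its value. The retained examples therefore form an i.i.d. sample, whose size is at least $r/2$ outside a negligible event. Each retained example either is misclassified or is already in the support sequence, so $g$ is correct on it. By (10) with $\delta=e^{-\sqrt r}$, the event $\mathtt{risk}(\bar g)>\varepsilon$ is negligible.

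If $\alpha>\varepsilon/2$, the first $\lfloor n/2\rfloor$ examples contain $r^{12}$ positive ones outside a negligible event. Then $W+D\le2W\le n$ and $H_n=\bar g$, which settles this case. From now on let $\alpha\le\varepsilon/2$, so that $h_0$ is accurate.

*Inaccurate probes occupy few steps.* Let $B$ be the set of offsets $0\le u<D$ with $\mathtt{risk}(H_{W+u})>\varepsilon$. We claim that

$$\mathbb E|B|\le3\ell+4/\varepsilon+1. \tag{11}$$

A probe of risk $\rho$ lasts $1/\rho$ steps in expectation. A dense probe leaves negative mass at least $1/4$ unmarked with probability at most $4q$, and otherwise its risk is at least $1/2$. So each dense probe contributes at most $2+4q/\varepsilon\le3$ to $\mathbb E|B|$.

Put $\theta=\varepsilon/4$, and call a negative instance *large* if its probability exceeds $\theta$. A sparse probe has risk above $\varepsilon$ only if it misclassifies a large instance, or if the other marked negative instances have total mass $V>2\theta$.

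There are at most $1/\theta$ large instances. Each is still outside the support sequence after the dense probes with probability at most $(1-\theta/2)^\ell\le\theta$. Such an instance is then misclassified during at most $1/\theta$ steps in expectation, because one mistake on it corrects all later probes. Large instances thus contribute at most $1/\theta=4/\varepsilon$.

If $V>2\theta$, then the sum of $\mathbb P(X=x)\mathbb P(X=x')$ over ordered pairs of distinct instances counted in $V$ is at least $V(V-\theta)>2\theta^2$. This sum has mean at most $q^2$, so $\mathbb P(V>2\theta)\le8q^2/\varepsilon^2$. These probes contribute at most $8r^3q^2/\varepsilon^3\le1$ in total, and (11) follows.

*Those steps rarely include time $n$.* Let $Z_t$ count the positive labels among the first $t$. The $j$th positive label occurs at time $t$ with probability $(j/t)\,\mathbb P(Z_t=j)$. Therefore, whatever the value of $\alpha$,

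$$\mathbb P(W=t)=\sum_{j=r^6}^{r^{12}}\frac1{jL}\cdot\frac jt\,\mathbb P(Z_t=j)\le\frac1{tL}.$$

The set $B$ is determined by $\Pi$, the marks, and the examples after time $W$. These are jointly independent of $W$, since the successive positive instances are independent of the label sequence. If $n-W\in B$ and $D\le W$, then $W>n/2$. Hence

$$\mathbb P(\mathtt{risk}(H_n)>\varepsilon)\le\sum_{n/2<t\le n}\mathbb P(W=t)\,\mathbb P(n-t\in B)+O(e^{-\sqrt r})\le\frac{2\,\mathbb E|B|}{nL}+O(e^{-\sqrt r}).$$

The theorem follows from (11) and $L\ge6\ln r$. □

## III. Applications

Theorem 2 separates classes that are equally easy for batch learning. For axis-parallel rectangles on $\mathbb Q^2$, a $1$-star around $h\equiv-1$ has at most four points, so the tail is exponential. For half-planes on $\mathbb Q^2$, it has order $1/(n\ln n)$. Indeed, any hypothesis is constant on infinitely many rational points of the unit circle, and a line separates each of these points from any finite set of the others.

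We now turn to the large-margin setting of [1, Section III], with the linear kernel. Let $\mathcal X$ consist of the finitely supported rational vectors in the unit ball of $\ell_2$. Each $f\in\ell_2$ with $\|f\|\le1$ defines the concept $\mathrm{SGN}\langle f,x\rangle$ on the set where $|\langle f,x\rangle|\ge\gamma$. Call this class $\mathcal C_\gamma$. Its realizable distributions are those separable with margin $\gamma$.

*Theorem 6:* Let $0<\gamma\le1/5$ and $0<\varepsilon\le2^{-10}$. For the class $\mathcal C_\gamma$,

$$\frac{c\,\ln\min\{1/\gamma,\ 1/\varepsilon,\ \ln n\}}{\varepsilon\,n\ln n}\ \le\ \Delta_n^*\ \le\ \frac{C\ln(1/\varepsilon)}{\varepsilon\,n\ln n}. \tag{12}$$

The lower bound holds for $n\ge\varepsilon^{-2}$, and the upper bound for $n\ge(C/(\gamma^2\varepsilon))^{52}$. In particular, if $\varepsilon\ge\gamma^2$, the two sides agree up to a universal factor for all sufficiently large $n$.

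Moreover, let $\varepsilon\le\gamma$ and $a\ge1$. Every mistake-driven learner $\mathtt A$ that makes at most $\gamma^{-a}$ mistakes on realizable sequences satisfies

$$\Delta_n(\mathtt A)\ge\frac{c}{a\,\varepsilon n}\qquad\text{for all }n\ge\gamma^{-a}\varepsilon^{-2}. \tag{13}$$

*Proof:* Let $e_0,e_1,\dots$ be the standard basis, and put $x_j=(3e_0+4e_j)/5$ for $j\ge1$. Any default hypothesis takes a common value $y$ on infinitely many $x_j$. For a set $A$ of at most $k$ of their indices, let

$$f=y\Big(-\tfrac53e_0+\tfrac52\sum_{j\in A}e_j\Big).$$

Then $\langle f,x_j\rangle$ equals $y$ for $j\in A$ and $-y$ otherwise, and $\|f\|^2\le10k$. So there are arbitrarily large $k$-stars whenever $k\le1/(10\gamma^2)$.

The lower bound in (12) is (3) with $k=\lfloor\min\{1/(10\gamma^2),1/(5\varepsilon),\ln n\}\rfloor\ge2$. Inequality (13) is (4) with $\ln n$ omitted from this minimum.

For the upper bound we use the standard margin bound [20, Ch. 5]. With probability at least $1-\delta$, every $f$ with $\|f\|\le1$ and margin at least $\gamma$ on $s$ examples satisfies

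$$\mathtt{risk}(\mathrm{SGN}\langle f,\cdot\rangle)\le\frac{2}{\gamma\sqrt s}+\sqrt{\frac{\ln(1/\delta)}{2s}} .$$

Thus $\mathcal C_\gamma$ has complexity $\gamma^{-2}$, and Theorem 5 applies. □

On the same distributions, the Perceptron followed by the selection rule of [1] has an exponentially small tail. By (12), no change of update rule can replace that selection. This covers second-order updates, budgets, randomized updates, and retraining a maximum-margin classifier after every mistake.

One may instead keep the learners of [1] unchanged and compute a separate output from their support sequence. A two-distribution argument shows that this also fails.

*Proposition 7:* Let $n\ge1/\varepsilon$, and run the Perceptron or the second-order Perceptron from $h_0\equiv-1$. For every randomized rule that maps $\Sigma_n$ to a hypothesis, there is a distribution on the unit circle, separable with margin $1/\sqrt5$, under which the output has risk above $\varepsilon$ with probability at least $1/(14\varepsilon n)$.

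*Proof:* Let $x=(1,0)$ and $x'=(3/5,4/5)$. With support sequence $\Sigma=((x,1))$, both algorithms predict $\mathrm{SGN}\langle x,\cdot\rangle$.

The first distribution is uniform on $(x,1)$ and $(x',1)$. Under it, $\Sigma_n=\Sigma$ with probability $1/2$.

The second gives probability $1/n$ to $(x,1)$, probability $2\varepsilon$ to $(x',-1)$, and the rest to $(-x,-1)$. It is separated by $(1,-2)/\sqrt5$, and

$$\mathbb P(\Sigma_n=\Sigma)=\frac1n\sum_{t=1}^n\Big(1-\frac1n\Big)^{t-1}(1-2\varepsilon)^{n-t}\ge\frac{1-e^{-2}}{2e\,\varepsilon n}\ge\frac1{7\varepsilon n}.$$

Given $\Sigma$, the rule assigns one of the two labels to $x'$ with probability at least $1/2$. That label gives risk above $\varepsilon$ under one of the two distributions. □

Proposition 7 does not extend to arbitrary learners. Run the learner of Theorem 5, but report $h_0$ until its last stage is reached. The proof of that theorem bounds the failure probability of this report by $O(e^{-\sqrt r})$. Thus Theorem 3 needs the output to be the hypothesis that determines the mistakes.

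## IV. Conclusion and Open Problems

For noise-free data on countable domains, we have characterized the classes for which a mistake-driven learner can achieve exponential risk tails without selection. Every other class of finite VC dimension has optimal tail of order $1/(n\ln n)$ at any fixed small accuracy, and so does large-margin classification in unbounded dimension.

The upper bound marks all points of the domain independently, which is why it assumes countability. We do not know whether the same rate is attainable on $\mathbb R^d$ with measurable hypotheses, or by deterministic learners. The two sides of (12) also differ by a factor of up to $\ln(1/\varepsilon)$ when $\varepsilon$ is much smaller than $\gamma$ or $1/\ln n$.

Finally, the optimal learner uses nonlinear probes. What is the best tail if every hypothesis must be a kernel expansion over the support examples?

## Appendix: Proof of Lemma 4

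Let $E$ be the set of the first $b-1$ examples in the heavy stream. Let $\Omega$ be the event that some index in $\{1,\dots,k\}$ is not used to generate them.

If $k=1$, then $b=1$ and $\Omega$ is certain. If $k\ge2$, each index $i\ge2$ is unused with probability $p=(1-5\varepsilon)^{b-1}\ge k^{-1/8}$. These events have nonpositive pairwise correlations, because $1-10\varepsilon\le(1-5\varepsilon)^2$. Chebyshev's inequality gives

$$\mathbb P(\Omega^c)\le\frac{1-p}{(k-1)p}\le\frac{k^{1/8}-1}{k-1}\le\frac18 .$$

On $\Omega$, let $\xi^*$ be the point $\xi_i$ with the least unused index.

Define a *reduced run* with the same seed, streams, and coins as the idealized run. The only change is that a hypothesis counts as hot when it errs on $E$, and as cold otherwise. The reduced run halts if it needs a $b$th heavy example. Let $G$ be its hypothesis at the time specified in the lemma, or $h_0$ if it halts earlier. Conditionally on the first $b-1$ heavy indices, on $\Omega$ the point $\xi^*$ is uniform on $S$ and independent of $G$. Therefore

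$$\mathbb P_\alpha\big(\Omega,\ G\text{ has risk at most }1/8\text{ under }U,\ G(\xi^*)=h_0(\xi^*)\big)\le\frac18 . \tag{14}$$

Now suppose that $t<\sigma_b$ and $G_t$ is cold. We claim that every hot $G_u$ with $u<t$ errs on $E$. Otherwise, from time $u$ until time $\sigma_b$, the learner would receive only examples from $E$ and would make no mistake. By (2), $G_t$ would then equal the hot hypothesis $G_u$, which is a contradiction.

The two runs therefore agree through time $t$, and $G=G_t$. Since $G_t$ is cold, $G(\xi^*)=h_0(\xi^*)$ on $\Omega$. The event in the lemma is thus contained in the union of $\Omega^c$ and the event in (14), and its probability is at most $1/4$. □
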